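# When Double Rounding an Algebraic Operation is Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-precision operation is often simulated by computing it in a wider format and rounding a second time. If the wider format rounds to nearest, this fails for some real numbers however wide that format is. It nevertheless works for the five basic operations, once about twice as many bits are used. Which other operations share this property has been known only case by case.

We give a general answer for binary floating point with unbounded exponents. Take any operation defined by polynomial equations and inequalities over the rationals, any pair of the usual rounding modes, and any precision $p\ge2$ for the operands and result. We prove a gap: either $O(p)$ intermediate bits suffice for all operands, or every intermediate precision from $p+2$ upward fails. We characterize the two cases and decide between them for each $p$.

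For rounding to nearest, we list the good operations in two classes. The first is formulas in $+,-,\times,/$ that use each operand once, for $p\ge 3$. The second is polynomials that are good under every tie rule, for large $p$. Ties-to-even admits further polynomials, such as $x^2-y^2$, and we prove it undecidable whether a given polynomial is good at all precisions under this rule. In a case study, we show that $\sqrt{x^2+y^2}$ needs $3p+O(1)$ bits and that $x/(y_1+\dots+y_n)$ needs $2np+O(n\log 2n)$.

## 1 Introduction

Machine learning hardware uses many number formats that processors do not implement, so designers simulate them in software. The simplest simulator evaluates each operation in a wide native format and rounds the result again to the narrow one. This *double rounding* is *correct* if it agrees with rounding the exact result once.

Saiki, Zorn, Richey, and Tatlock [1] determine which pairs of rounding modes make double rounding correct for every real number. Six of their sixteen pairs work, given a large enough intermediate format. The other ten have counterexamples however much that format is widened. These ten include every pair whose intermediate mode is the hardware default, round to nearest with ties to even (RNE).

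A simulator, however, does not round arbitrary real numbers. It rounds $f(x)$, where the operands $x$ are themselves $p$-bit numbers. Figueroa [2] showed that for $+,-,\times,/$ and square root, $2p+2$ intermediate bits make double rounding to nearest *innocuous*. Libraries such as CPFloat [6] depend on this theorem, and it is well known not to extend to the fused multiply-add. These facts were established one operation at a time. *Which operations are innocuous, and how many bits do they need?*

The difficulty lies in the exponents. For operands of moderate size, Liouville's argument keeps an algebraic result away from any rounding boundary that it does not hit exactly [7–9]. The bound weakens as the exponents spread apart. For some operations this loss is real, and for others it is an artifact of the argument.

This paper separates the two situations. Its results, stated for unbounded exponents unless noted, are as follows.

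- We prove a *gap theorem* for all algebraic operations and all pairs of modes. At each precision $p$, either $Cp$ intermediate bits suffice or no widening does. The second case occurs exactly when there is a *failing ray*, a family of inputs whose exponents move along a line (Section 4).
- For rounding to nearest, we *classify* the innocuous arithmetic formulas on distinct operands, for $p\ge3$. We also classify the polynomials that are innocuous under every tie rule, for large $p$. Essentially only products and two-term sums qualify (Sections 5.1 and 5.2).
- We show that no effective list exists for polynomials under RNE, or for rational functions under any tie rule. In both cases, innocuousness at all precisions is *undecidable* (Section 5.3).

Section 6 finds nearly exact thresholds for two common operations. Sections 7 to 9 cover limitations, related work, and conclusions. Appendix A contains the proofs.

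## 2 Overview

Suppose that we simulate binary32 operations ($p=24$) in binary64, using RNE for both roundings. Let $x=4097$ and $y=2^{-15}$. The square $x^2=16785409$ lies halfway between two binary32 numbers.

The value $x^2+y^2$ is just above this midpoint, so it should round to $16785410$. The intermediate rounding erases $y^2$, and the tie rule then returns $16785408$. A wider intermediate format does not help, because we can make $y$ smaller. The inputs $(4097,2^{-k})$ form a failing ray.

Now consider $x^2-y^2$ on the same inputs. The intermediate rounding again erases $y^2$, but this time $16785408$ is the right answer. An odd square is $1$ modulo $4$, so RNE always rounds a square midpoint downward, which is the direction in which $-y^2$ points. No ray fails for this operation. The gap theorem turns that observation about limits into a linear bound that holds for all operands.

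Table 1 collects some verdicts.

*Table 1. Operations under RNE, for large $p$ and unbounded exponents.*

| Innocuous with $O(p)$ bits | Not innocuous |
|---|---|
| $xy/z$, $(x+y)/z$, $x/y+z/w$ | $xy+z$, $x+y+z$, $xy+zw$ |
| $x/(y_1+\dots+y_n)$ | $(x+y)z$, $xy/(z+w)$ |
| $x^2-y^2$, $3(x^2+y^2+z^2)$ | $x^2+y^2$ |
| $\sqrt{x^2+y^2}$, $x_1/\sqrt{x_1^2+\dots+x_n^2}$ | $\sqrt{x^2+y^2+z^2}$ |

## 3 What is an Innocuous Operation?

### 3.1 Formats and Rounding

In the notation of [1], $\mathcal A(p,exp,b)$ is the set of multiples of $2^{exp}$ that have at most $p$ significant bits and magnitude at most $b$. We mostly use

$$F_p=\mathcal A(p,-\infty,\infty)=\{a2^e : a,e\in\mathbb Z,\ |a|<2^p\}.$$

Throughout, $p\ge2$ is the target precision and $q\ge p+2$ is the intermediate precision.

A *mode* is one of the four directed roundings, round to odd, or a *nearest mode*. A nearest mode may use any tie rule that commutes with doubling, such as ties to even, away from zero, or toward zero. Every mode is monotone and commutes with doubling. We write $r_p$ for the final rounding to $F_p$ and $r'_q$ for the intermediate rounding to $F_q$.

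For a nonzero rational $c$, let $\operatorname{odd}(c)$ be $c$ with all factors of two removed from its numerator and denominator, keeping the sign. A *midpoint* is a number $m$ for which $\operatorname{odd}(m)$ is an integer with $2^p<|\operatorname{odd}(m)|<2^{p+1}$. Comparing odd parts gives a familiar fact about quotients [10]:

$$x/\gamma\text{ is not a midpoint if }x\in F_p\text{ and }\gamma\neq0\text{ is dyadic.}\tag{1}$$

For a nonzero dyadic $c$, put $\chi(c)=+1$ if $\operatorname{odd}(c)\equiv1\pmod 4$, and $\chi(c)=-1$ otherwise. The function $\chi$ is multiplicative. RNE rounds a midpoint $m$ downward if $\chi(m)=+1$ and upward if $\chi(m)=-1$.

### 3.2 Operations

An *algebraic operation* is a function $f:X\to\mathbb R$, with $X\subseteq\mathbb R^n$, whose graph is semialgebraic over $\mathbb Q$. That is, the graph is given by a first-order formula over the reals using $+$, $\times$, $<$, and rational constants. This includes every loop-free program built from exact arithmetic, roots, and comparisons.

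Double rounding is *correct for $f$ at $(p,q)$* if

$$r_p(r'_q(f(x)))=r_p(f(x))\qquad\text{for all }x\in X\cap F_p^n.$$

We call $f$ *innocuous at $p$* if this holds for some $q$. The *threshold* $Q_f(p)$ is the least $q_0\ge p+2$ such that it holds for every $q\ge q_0$.

### 3.3 Hazards

The counterexamples in [1] share one mechanism. The intermediate rounding moves a value onto a point where the final rounding jumps.

A *hazard* is a pair $(m,s)$, with $0\ne m\in F_{p+1}$ and $s=\pm1$, such that for all small $\eta>0$,

$$r'_q(m+s\eta)=m\qquad\text{and}\qquad r_p(m+s\eta)\neq r_p(m).$$

The first condition does not depend on $q$. It holds on both sides of $m$ for a nearest mode, on one fixed side for a directed mode, and on neither side for round to odd. If $(m,s)$ is a hazard, then so is $(2^jm,s)$ for every integer $j$.

For two nearest modes, hazards occur only at midpoints, and each midpoint has exactly one hazardous side. When the final mode is RNE, the hazards are the pairs $(m,\chi(m))$ with $m$ a midpoint.

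**Lemma 3.1.** *Let $y$ be a real number.*

1. *If $r_p(r'_q(y))\ne r_p(y)$, then $0<s(y-m)\le2^{1-q}|m|$ for some hazard $(m,s)$ with $m=r'_q(y)$.*
2. *If $0<s(y-m)\le2^{-q-2}|m|$ for some hazard $(m,s)$, then $r_p(r'_q(y))\ne r_p(y)$.*

## 4 A Gap in the Intermediate Precision

### 4.1 Failing Rays

Given $x\in F_p^n$ and $w\in\mathbb Z^n$, the *ray* $(x,w)$ is the sequence of inputs

$$x^{(k)}=(x_12^{kw_1},\dots,x_n2^{kw_n}),\qquad k=0,1,2,\dots$$

The ray is *failing* if $x^{(k)}\in X$ for large $k$, and there are an integer $d$ and a hazard $(m,s)$ such that $y_k=2^{-kd}f(x^{(k)})$ satisfies

$$y_k\to m\qquad\text{and}\qquad s(y_k-m)>0\text{ for large }k.$$

By Lemma 3.1(2), a failing ray contains a counterexample for every $q$.

For a rational function, the test involves only two coefficients. Put $t=2^k$ and regard $f(x^{(k)})$ as a rational function of $t$.

**Lemma 4.1.** *Let $f$ be a rational function, and consider a ray that eventually lies in its domain. If $f(x^{(k)})$ is a constant times a power of $t$, the ray is not failing. Otherwise, expand at $t=\infty$ as*

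$$f(x^{(k)})=g\,t^d+h\,t^{d'}+\text{lower terms},\qquad d>d',\quad gh\ne0.$$

*The ray is failing if and only if $(g,\operatorname{sgn}h)$ is a hazard.*

Indeed, a finite nonzero limit forces the scaling $t^{-d}$. The limit is then $g$, and it is approached from the side $\operatorname{sgn} h$.

### 4.2 The Gap Theorem

Rays are the only obstruction, and without them a linear number of bits is enough.

**Theorem 4.2.** *From an algebraic operation $f$ one can compute an integer $C\ge2$ with the following property. For every pair of modes and every $p\ge2$, exactly one of these holds:*

1. *There is no failing ray, and double rounding is correct for $f$ at $(p,q)$ for all $q\ge Cp$.*
2. *There is a failing ray. For every $q\ge p+2$, double rounding fails at an input whose nonzero operands and exact result have magnitudes in $[2^{-Cq},2^{Cq}]$.*

The proof treats the distance to a hazard as one more floating-point variable. Once all significands are fixed, the exponent vectors divide into polyhedra, and on each polyhedron closeness to the hazard either holds throughout or fails throughout. The directions of the facets depend only on $f$, and their offsets are $O(p)$. Coming as close as possible to a hazard is therefore an integer linear program. Its optimum is $O(p)$, or else it is unbounded along a ray.

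**Corollary 4.3.** *Given $f$, $p$, and the two modes, it is decidable whether $f$ is innocuous at $p$.*

It suffices to take $q=Cp$ and test the finitely many inputs allowed in case 2. Each test compares a real algebraic number with rationals.

### 4.3 Bounded Formats

Both cases carry over to machine formats. In case 1, $Cp$ bits suffice whenever neither rounding underflows or overflows. In case 2, suppose that the normal ranges of both formats cover $[2^{-E-1},2^{E+1}]$. Then every $q\le E/C$ fails, so the intermediate *precision* must grow linearly with the exponent *range*.

The gap also survives gradual underflow in the target format.

**Corollary 4.4.** *Let $f$ be an algebraic operation, and let the final mode be directed, round to odd, or nearest with ties to even or away from zero. There is a computable $C$ such that for each $p\ge 2$, exactly one of these holds:*

1. *For all $q\ge Cp$ and all $exp\in\mathbb Z$, rounding $f(x)$ through $F_q$ into $\mathcal A(p,exp,\infty)$ is correct for all operands in that format.*
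2. *For every $q\ge p+2$, it is incorrect for some $exp$ and some such operands.*

## 5 Classifying Innocuous Operations

From here on, both modes are nearest modes. The hazards depend only on the final tie rule.

### 5.1 Fused Formulas

A *fused formula* is an expression in the binary operations $+,-,\times,/$ whose leaves are distinct operands. Its domain consists of the inputs at which no divisor vanishes. Examples include the fused multiply-add, many-term sums, and dot products.

**Theorem 5.1.** *Let $p\ge3$, and fix any tie rule. A fused formula is innocuous at $p$ if and only if, after repeated divisions $(A/B)/B'$ are merged into $A/(BB')$, it has one of these forms:*

1. *a formula with no addition or subtraction;*
2. *$x/G$, where $x$ is an operand and $G$ is a formula with no division;*
3. *$(x/M_1\pm y/M_2)/M_3$, where $x,y$ are operands and each $M_i$ is a possibly empty product of operands.*

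Thus a dot product of length at least two is never innocuous, but dividing an operand by one always is. By (1), such a quotient cannot converge to a midpoint along a ray.

### 5.2 Polynomials

Call a term *narrow* if it is a constant or has the form $c\,x_i$ with $|\operatorname{odd}(c)|\le1$. For dyadic $c$, the condition says that $c=\pm2^j$.

**Theorem 5.2.** *For each $f\in\mathbb Q[x_1,\dots,x_n]$ there is a $p_0$ such that for all $p\ge p_0$ the following are equivalent:*

1. *$f$ is innocuous at $p$ under every tie rule.*
2. *$f$ has at most one term, or is a sum of two narrow terms.*

*If $f$ has odd degree, or has degree at most one in each variable, these are also equivalent to being innocuous at $p$ under RNE alone.*

Up to coefficients and longer products, Figueroa's addition and multiplication are therefore the only polynomials that work regardless of ties.

### 5.3 Ties to Even

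RNE admits more polynomials, because it breaks ties by a congruence. For dyadic $a,b$, not both zero,

$$\chi(a^2+b^2)=+1.\tag{2}$$

To see this, scale $a$ and $b$ to integers that are not both even. Then $a^2+b^2$ is $1$ modulo $4$ or $2$ modulo $8$.

By Lemma 4.1, a ray can fail under RNE only if $\chi(g)=\operatorname{sgn}h$. For $x^2-y^2$, the pair $(g,h)$ is $(x^2,-y^2)$ or $(-y^2,x^2)$, so no ray fails. For $3(x^2+y^2+z^2)$, whenever $h$ exists it is positive, and $g$ is three times a sum of at most two squares. Then $\chi(g)=-1$, and again no ray fails.

There are enough such polynomials to encode every Diophantine equation.

**Theorem 5.3.** *From an integer polynomial $P$ one can compute an integer polynomial $f$ and a rational function $f^*$ with the following properties.*

1. *If $P$ has no integer root, then at every $p\ge2$, $f$ is innocuous under RNE and $f^*$ is innocuous under every tie rule.*
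2. *If $P$ has an integer root, then at every large $p$, $f$ is not innocuous under RNE and $f^*$ is not innocuous under any tie rule.*

The existence of an integer root is undecidable [16]. Hence no algorithm decides whether a polynomial is innocuous under RNE at all precisions, or at all large precisions. With Corollary 4.3, it also follows that no computable function of $f$ bounds its first bad precision.

## 6 Case Study: Norms and Normalization

Theorem 4.2 does not identify the best constant $C$. We determine the leading constant for two operations.

**Theorem 6.1.** *Let both roundings be RNE.*

1. *For $f=\sqrt{x^2+y^2}$ and $p\ge9$,*
$$3p-2\le Q_f(p)\le3p+1.$$
2. *For $f=x/(y_1+\dots+y_n)$ and $p\ge2$,*
$$2np\le Q_f(p)\le2np+n(2+\log_2n)+4.$$

The first part shows that a correctly rounded binary64 `hypot` cannot simulate the binary32 one. A counterexample is $x=14745596$, $y=3840-2^{-11}$. Binary128 suffices for results in the normal range. The second part extends Figueroa's $2p$ for division, and it shows that $C$ must depend on $f$.

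Rays settle two related operations quickly. The norm $\sqrt{x^2+y^2+z^2}$ is not innocuous under RNE for large $p$. Choose $j\equiv1\pmod4$ with $2^p/5<j<2^p/3$. The inputs $(3j,4j,2^{-k})$ give results that approach the midpoint $5j$ from above, and $\chi(5j)=+1$.

In contrast, $x_1/\sqrt{x_1^2+\dots+x_n^2}$ is innocuous for every $n$, every $p\ge2$, and every tie rule. The limit $m$ of a failing ray would satisfy $m^2=x_1^2/\gamma$ with $\gamma$ dyadic. This forces $|\operatorname{odd}(m)|<2^p$, so $m$ could not be a midpoint.

## 7 Limitations and Future Work

The classifications in Section 5 assume that results do not underflow. Corollary 4.4 preserves the gap, but an operation can change sides. For example, $2^{exp}/(2-2^{-k})$ approaches the smallest subnormal midpoint from its hazardous side under RNE. We have not classified operations in that setting.

The constant $C$ comes from quantifier elimination and may be large. Theorem 6.1 uses direct arguments, and we have no general method for finding the best constant.

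Theorem 5.1 excludes square roots. Nested roots raise the question of when a high power of a midpoint is a sum of two $p$-bit numbers, which we have not resolved. Transcendental operations lie outside Theorem 4.2. Our proofs have not been mechanized.

## 8 Related Work

*Double rounding.* The closest results are Figueroa's theorems for the basic operations [2]. Roux [3] formalized and extended them, Rump [4] extended them further, and FloatLib [20] mechanizes the addition case in Lean. Boldo and Melquiond [5] show that an intermediate rounded to odd avoids the problem for all real numbers. Saiki et al. [1] treat all pairs among four modes, and Lemma 3.1 quantifies the mechanism of their counterexamples. We know of no earlier theorem that covers all algebraic operations or classifies the innocuous ones.

*Hardness to round.* Iordache and Matula [7], Lang and Muller [8], and Brisebarre and Muller [9] give Liouville-type bounds for algebraic functions. The upper bounds in Theorem 6.1 follow this tradition. Theorem 4.2 determines when such a bound can be made uniform in the exponents of several operands. Jeannerod et al. [10] determine which of several functions, including two-dimensional norms and normalizations, can equal a midpoint. We apply their kind of divisibility argument to limits along rays. Brisebarre and Hanrot [19] search for hard cases of transcendental functions.

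*Fused operations.* Boldo and Melquiond [5] and Graillat, Muller, and Ogita [18] give dedicated algorithms for correctly rounding expressions such as $ab+c$ and $ab+cd$. Theorem 5.1 identifies all fused formulas for which a single wider rounding to nearest cannot replace such an algorithm.

*Proof techniques.* Cutting a sparse sum at large exponent gaps is used by Lenstra [12] for lacunary polynomials, and a similar idea underlies Lefèvre's summation algorithm [13]. Demmel, Dumitriu, and Holtz [11] use Newton polytopes and dominant terms to study accurate polynomial evaluation. Lemma A.2 is standard in integer programming [14]. The test for integrality by $7z^2+2$ goes back to Julia Robinson's work on definability [17].

## 9 Conclusion

With unbounded exponents, an algebraic operation can be double rounded with linearly many bits or not at all, and its behavior along rays decides which. For fused formulas, and for polynomials under arbitrary ties, the innocuous operations form short explicit lists. Under ties to even, no effective list of polynomials exists, although each fixed precision can be checked. A number library that rounds its intermediates to nearest thus has an exact criterion for the algebraic operations that it can support.

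## A Proofs

We write $\|\cdot\|$ for the maximum norm. For vectors $a$ and $e$, the vector $a2^e$ has coordinates $a_i2^{e_i}$.

### A.1 Hazards

*Proof of Lemma 3.1.* We use two facts. The function $r_p$ is constant on each open interval between adjacent elements of $F_{p+1}$. The distance from a nonzero $m\in F_q$ to either of its neighbors in $F_q$ lies in $[2^{-q}|m|,\,2^{1-q}|m|]$.

(1) A failing $y$ is not in $F_q$, so it lies strictly between adjacent elements $m^-<m^+$ of $F_{p+1}$. Both belong to $F_q$, so $r'_q(y)\in[m^-,m^+]$. Since $r_p$ is constant on the open interval, $r'_q(y)$ must be an endpoint $m$.

Let $s=\operatorname{sgn}(y-m)$. By monotonicity, $r'_q$ equals $m$ between $m$ and $y$. Also $r_p(m+s\eta)=r_p(y)\ne r_p(m)$ for small $\eta$. So $(m,s)$ is a hazard, and the second fact bounds $|y-m|$.

(2) The point $y$ is at most a quarter of the way from $m$ to its neighbor in $F_q$ on side $s$. Both roundings are constant on the open first half of that interval. Hence $r'_q(y)=m$ and $r_p(y)\ne r_p(m)$. ∎

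### A.2 The Gap

Let $\Delta\subset\mathbb Z^N$ be finite and let $L\ge1$. Two vectors $e,e'\in\mathbb Z^N$ lie in the same *cell* if, for each $\delta\in\Delta$, the numbers $\langle\delta,e\rangle$ and $\langle\delta,e'\rangle$ are equal, or both exceed $L$, or both are less than $-L$.

**Lemma A.1.** *Let $R=\sum_\alpha c_\alpha z^\alpha$ be an integer polynomial, and let $\Delta$ contain all differences of its exponent vectors. Let $a\in\mathbb Z^N$ satisfy $\sum_\alpha|c_\alpha a^\alpha|\le2^L$. Then the sign of $R(a2^e)$, including whether it is zero, is constant as $e$ ranges over a cell.*

*Proof.* We have $R(a2^e)=\sum_\alpha c_\alpha a^\alpha2^{\langle\alpha,e\rangle}$. Sort the terms by decreasing level $\langle\alpha,e\rangle$, and cut the list into blocks wherever consecutive levels differ by more than $L$. Every vector in the same cell gives the same order, the same blocks, and the same level differences within each block.

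A block whose lowest level is $\ell$ therefore sums to $I\cdot2^\ell$, where the integer $I$ is constant on the cell. If every such integer is zero, then $R(a2^e)=0$ on the whole cell. Otherwise, consider the first block with $I\ne0$. Its sum has magnitude at least $2^\ell$, while all later terms together have magnitude at most $2^L2^{\ell-L-1}<2^\ell$. So $R(a2^e)$ has the sign of $I$. ∎

**Lemma A.2.** *From an integer matrix $U$ of full column rank one can compute a constant $c$ with the following property. Whenever integer vectors $e,v$ satisfy $Ue\ge v$, we can write*

$$e=e^0+\sum_jn_jw^j,$$

*where the $n_j$ are nonnegative integers, and $e^0$ and the $w^j$ are integer vectors with*

$$Ue^0\ge v,\qquad \|e^0\|\le c(1+\|v\|),\qquad Uw^j\ge0,\qquad \|w^j\|\le c.$$

*Proof.* Let the $w^j$ be finitely many integer generators of the cone $\{w:Uw\ge0\}$. They depend only on $U$. The polyhedron $\{z:Uz\ge v\}$ contains no line, so $e=z+\sum_j\lambda_jw^j$, where $\lambda_j\ge0$ and $z$ is a convex combination of vertices. Cramer's rule bounds each vertex by a constant times $\|v\|$. Take $n_j=\lfloor\lambda_j\rfloor$ and $e^0=z+\sum_j(\lambda_j-n_j)w^j$. ∎

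*Proof of Theorem 4.2.* For $s=\pm1$, define

$$Z_s=\{(x,m,\varepsilon)\in\mathbb R^{n+2}:\ x\in X,\ \ 0<s(f(x)-m)\le\varepsilon|m|\}.$$

These sets depend only on $f$. By quantifier elimination over the reals [15], we can compute finitely many integer polynomials whose signs determine membership in both.

Let $\Delta$ consist of the coordinate vectors and all differences of exponent vectors of these polynomials. Choose an integer $c_0\ge3$ such that, for every $p\ge2$, the hypothesis of Lemma A.1 holds for all of them with $L=c_0p$ whenever $\|a\|<2^{p+1}$.

Each cell is the set of integer solutions of a system $Ue\ge v$ with $\|v\|\le L+1$. The rows of $U$ come from $\pm\Delta$, and $U$ has full column rank. Only finitely many such matrices occur, and they do not depend on $p$. Lemma A.2 thus gives a computable integer $c_1$ with $\|e^0\|\le c_1p$ and $\|w^j\|\le c_1$ for all cells and all $p$.

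Suppose that double rounding fails at an input $x$ for some $q^*>c_1p+1$. By Lemma 3.1(1), there is a hazard $(m,s)$ with $(x,m,2^{1-q^*})\in Z_s$. Write this point as $a2^e$, with integer vectors $a,e$ such that $\|a\|<2^{p+1}$, $|a_i|<2^p$ for $i\le n$, $a_{n+2}=1$, and $e_{n+2}=1-q^*$.

Apply Lemma A.2 to the cell of $e$. Since $e_{n+2}<-c_1p\le e^0_{n+2}$, some $w=w^j$ has $w_{n+2}\le-1$. Every vector $e^0+kw$ with $k\ge0$ lies in the cell. By Lemma A.1,

$$(x^{(k)},m_k,\varepsilon_k):=a2^{e^0+kw}\in Z_s\qquad\text{for all }k\ge0.$$

Here $x^{(k)}$ is a ray in $X\cap F_p^n$. Each $(m_k,s)$ is a hazard, because $m_k/m$ is a power of two. Moreover $\varepsilon_k\le2^{c_1p-k}$. The ray is therefore failing, with $d=w_{n+1}$ and limit $m_0$.

Given any $q\ge p+2$, take $k=c_1p+q+2$. Then $\varepsilon_k\le2^{-q-2}$, so $x^{(k)}$ is a counterexample by Lemma 3.1(2). Its exponents satisfy $\|e^0+kw\|\le c_1p+c_1k$, and $f(x^{(k)})$ is within a factor of two of $m_k$. So case 2 holds for a computable $C\ge c_1+1$.

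If instead there is no failure at any $q^*>c_1p+1$, then double rounding is correct for all $q\ge Cp$. There is also no failing ray, since one would give failures for every $q$. This is case 1. ∎

*Proof of Corollary 4.4.* Rounding to $\mathcal A(p,exp,\infty)$ is also constant between adjacent elements of $F_{p+1}$. The definition of a hazard and the proof of Lemma 3.1 therefore apply to it unchanged.

In the preceding proof, write the operands with $e_i\ge exp$, and append $exp$ to $e$ as a further coordinate. Add to $\Delta$ its coordinate vector and the forms $e_i-exp$ for $1\le i\le n+1$. The conditions $e_i\ge exp$ on the operands then hold throughout the cell.

For fixed $a_{n+1}$ and $s$, whether $(a_{n+1}2^{e_{n+1}},s)$ is a hazard depends only on $j=e_{n+1}-exp$. Note that $L\ge p+3$. If $j>L$, the target agrees with $F_p$ near this point, so the answer does not depend on $j$. If $j<-L$, the point has magnitude below $2^{exp-2}$, where the rounding is locally constant, so it is not a hazard. Being a hazard is thus constant on the cell, and the rest of the proof goes through. ∎

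### A.3 Classification

*Proof of Theorem 5.1.* We use "sum" for both additions and subtractions.

*The three forms are innocuous.* By Theorem 4.2 and Lemma 4.1, it suffices to examine rays.

- Form 1 is a constant times a power of $t$.
- Form 2 is zero or has leading coefficient $x/\gamma$ with $\gamma$ dyadic. This is not a midpoint, by (1).
- Form 3 is a sum of two terms, each a power of $t$ times a quotient as in (1). Either it reduces to at most one term, or its leading coefficient is one of those quotients.

*Other formulas are not innocuous.* Call a node *negative* if it lies inside an odd number of divisors, and *positive* otherwise.

Suppose that a formula $T$ has no positive product and no negative quotient. Then every divisor is free of division, and the positive nodes follow the grammar $T::=x\mid T\pm T\mid T/G$. If $T$ contains a sum but no positive sum, it has form 2. If its only sum is positive, it has form 3. A formula outside the list therefore contains a sum and falls under one of two cases:

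- (A) It has a positive product or a negative quotient $\nu$.
- (B) Case (A) does not hold, and it has a positive sum $\nu$ and at least one other sum.

We prune the formula as follows. Keep the path from the root to $\nu$. Keep both children of every kept product or quotient, and both children of $\nu$. Keep exactly one child of every other kept sum, and *drop* its other child.

At least one subformula is dropped. In case (A), a topmost sum is kept. In case (B), the other sum is either kept or inside a dropped subformula. We now assign the kept operands so that, when all dropped subformulas are zero, $T$ is a midpoint and every kept node is nonzero.

In case (A), the kept part is a product and quotient of operands, up to sign. From any kept node we can descend to a kept leaf without entering a further divisor. It follows that there are two distinct positive kept leaves. If $\nu$ is a positive product, descend from its two children. If $\nu$ is a negative quotient, descend from its divisor and from the root. Set these two leaves to $3$ and $2^{p-1}+1$, and the other kept leaves to $1$. The value $\pm3(2^{p-1}+1)$ is a midpoint, because $p\ge3$.

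In case (B), there are exactly two positive kept leaves $x$ and $y$. Set the negative kept leaves to $1$, so that the value is $\pm x\pm y$. Choose $x=\pm2^p$ and $y=\pm1$ to make it the midpoint $2^p+1$.

By induction, every fused formula can take the value $0$, and each value $\pm2^j$, at an input in its domain whose operands are zero or signed powers of two. Set all dropped subformulas to zero except one, and give that one the value $b=\pm2^{-k}$.

As a function of $b$, the formula is a composition of translations, multiplications by nonzero constants, and maps $z\mapsto c/z$ with $c\neq0$. No divisor vanishes at $b=0$, so this function is continuous and strictly monotone near $0$. The values of $T$ thus approach a midpoint from both sides. One side is a hazard, and Lemma 3.1(2) gives a failure for every $q$. ∎

**Lemma A.3.** *Let $c\neq0$ be rational and let $a\ge1$ be an integer, with $a\ge2$ or $|\operatorname{odd}(c)|>1$. For all large $p$ and each $\rho\in\{1,3\}$, there is an integer $y\equiv\rho\pmod4$ with $0<y<2^p$ such that $cy^a$ is a midpoint. If $a$ is odd, the two choices of $\rho$ give opposite values of $\chi(cy^a)$.*

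*Proof.* We may assume that $c=u/v$ with $u,v$ odd. The conditions $2^p<|c|y^a<2^{p+1}$ and $0<y<2^p$ define an interval whose length tends to infinity with $p$. It eventually contains a multiple of $v$ congruent to $\rho$ modulo $4$. For this $y$, the number $cy^a$ is an odd integer congruent to $uv\rho^a$ modulo $4$. ∎

*Proof of Theorem 5.2.* Assume condition 2. Along a ray, either $f$ has at most one term in $t$, or its leading coefficient is the value of one narrow term. A nonconstant narrow term has odd part below $2^p$ in magnitude, and a fixed constant is not a midpoint when $p$ is large. No ray fails, so condition 1 holds by Theorem 4.2.

For the converse, let $f$ have at least two terms. A *vertex* is a term whose exponent vector is a vertex of the convex hull of all exponent vectors of $f$. We prove two claims for large $p$.

*Claim 1. If some vertex $c_\alpha x^\alpha$ is not narrow, then $f$ fails under some tie rule. If moreover $\alpha$ has an odd coordinate, then $f$ fails under RNE.*

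Choose $w\in\mathbb Z^n$ so that $\langle w,\cdot\rangle$ takes distinct values on the exponent vectors of $f$ and is largest at $\alpha$. Let $\beta$ give the second largest value. For positive operands, Lemma 4.1 applies with $g=c_\alpha x^\alpha$ and $\operatorname{sgn}h=\operatorname{sgn}c_\beta$.

Pick $i$ with $\alpha_i\ge1$, taking $\alpha_i$ odd if possible. If $x^\alpha$ involves another variable, fix that variable at a large odd integer. Set all remaining variables except $x_i$ to $1$. Then $g=c\,x_i^{\alpha_i}$, where $\alpha_i\ge2$ or $|\operatorname{odd}(c)|>1$.

By Lemma A.3, we can make $g$ a midpoint. The ray then fails under either ties away from zero or ties toward zero. If $\alpha_i$ is odd, we can also arrange $\chi(g)=\operatorname{sgn}c_\beta$, and the ray fails under RNE.

*Claim 2. If $f$ has degree one and at least three terms, then $f$ fails under RNE.*

After renumbering, let $c_1x_1$ and $c_2x_2$ be two nonconstant terms. Fix the other variables in $\{0,1\}$ so that the remaining terms have a sum $h\ne0$. Let $u_i$ be the absolute value of the numerator of $\operatorname{odd}(c_i)$.

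For large $p$ and $\rho\in\{1,3\}$, we can choose $x_1,x_2\in F_p$ with

$$c_1x_1=u_12^j\in[2^p,2^{p+1})\qquad\text{and}\qquad c_2x_2=\rho u_2.$$

Once $2^j>3u_2$, their sum $g$ is a midpoint, and one choice of $\rho$ gives $\chi(g)=\operatorname{sgn}h$. Scaling $x_1$ and $x_2$ by $t$ gives $f=gt+h$, which is a failing ray.

Now assume condition 1. By Claim 1, every vertex is narrow. The degree is attained at a vertex, so $f$ has degree one, and then every term is a vertex. By Claim 2, there are only two terms.

Finally, assume only that $f$ is innocuous under RNE, and that it has odd degree or degree at most one in each variable. A vertex of top degree has an odd coordinate, so it is narrow by Claim 1. Hence $f$ has degree one. Every nonconstant term is now a vertex with an odd coordinate, so it too is narrow. Claim 2 again leaves only two terms. ∎

### A.4 Undecidability

**Lemma A.4.** *From an integer polynomial $P$ one can compute a nonzero $D\in\mathbb Z[x_1,\dots,x_n]$, not involving $x_n$, with the following property. The polynomial $D(x_1^3,\dots,x_n^3)$ has a zero with all coordinates nonzero and dyadic if and only if $P$ has an integer root.*

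*Proof.* By Legendre's theorem, a positive integer is a sum of three integer squares if and only if it is not of the form $4^j(8l+7)$.

If $z$ is an integer, then $7z^2+2$ is $1$, $2$, or $6$ modulo $8$, so it is such a sum. If $z=a/2^k$ with $a$ odd and $k\ge1$, then $4^k(7z^2+2)\equiv7\pmod8$, so $7z^2+2$ is not a sum of three dyadic squares. Consider

$$D_1=P(z)^2+\sum_i\left(7z_i^2+2-a_i^2-b_i^2-c_i^2\right)^2.$$

A dyadic zero of $D_1$ gives an integer root of $P$, and an integer root of $P$ gives an integer zero of $D_1$.

Every integer $z$ is a sum of five nonzero integer cubes. To see this, take a large $j\equiv z\pmod6$. Then $z=j^3+6k$ with $k\le-2$, and

$$6k=(k+1)^3+(k-1)^3+(-k)^3+(-k)^3.$$

Obtain $D$ by replacing each variable of $D_1$ with a sum of five fresh variables, and then adding one unused variable $x_n$. ∎

*Proof of Theorem 5.3.* Take $D$ from Lemma A.4. Define

$$B=\prod_{\{\alpha,\beta\}}\left(x^{2\alpha}+x^{2\beta}\right),\qquad H=B\cdot D(x_1^3,\dots,x_n^3)^2,$$

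where the product runs over pairs of distinct exponent vectors of $D$. Fix an even integer $K\ge\deg H+5$, and put

$$N=\prod_{i=1}^n(1+x_i^2)^K,\qquad \Pi=(x_1\cdots x_n)^K.$$

The two operations are

$$f=3NH+\Pi\cdot(1+x_n),\qquad f^*=x_0\,\frac{NH+\Pi\cdot x_n(1+x_n)}{NH+\Pi},$$

where $f^*$ is defined wherever its denominator is nonzero. The term $NH$ will be harmless on every ray, and it will hide $\Pi$ except at a zero of $D(x_1^3,\dots,x_n^3)$.

*Suppose that $P$ has an integer root.* Fix nonzero dyadic values of $x_1,\dots,x_{n-1}$ at which $D(x_1^3,\dots,x_n^3)$ vanishes. They lie in $F_p$ for large $p$. Writing $y=x_n\ne0$, we get

$$f=c\,y^K(1+y),\qquad f^*=x_0\,y(1+y),$$

where $c$ is a nonzero dyadic square. We use rays that replace $y$ by $y/t$.

For $f$, Lemma A.3 gives $y>0$ such that $g=cy^K$ is a midpoint. It is a square, so $\chi(g)=+1$. Since $h=cy^{K+1}>0$, the ray fails under RNE.

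For $f^*$, take $(x_0,y)=\pm(3,2^{p-1}+1)$. Both choices give the same midpoint $g=x_0y$, and they give opposite signs of $h=x_0y^2$. One of the two rays fails under any given tie rule.

*Suppose that $P$ has no integer root.* Consider any ray at any $p\ge2$. We may set $w_i=0$ wherever $x_i=0$. Let $W=\max_{1\le i\le n}|w_i|$. If $W=0$, both operations are a constant times a power of $t$, and the ray does not fail. Assume that $W>0$.

For a nonzero Laurent polynomial in $t$, call its top exponent its *level*. Call the difference between its top two exponents its *gap*, which is infinite if there is only one term. Let $V(t)$ and $Y(t)$ be the values of $NB$ and $D(x_1^3,\dots,x_n^3)$ along the ray, so that $NH=VY^2$.

*Step 1. If $VY^2\ne0$, then $3VY^2$ has gap at most $2W$, and its top two coefficients satisfy $\chi(g)=-1$ and $h>0$.*

Each factor $1+x_i^2$ or $x^{2\alpha}+x^{2\beta}$ of $V$ has nonnegative coefficients in $t$. Its leading coefficient is a sum of at most two dyadic squares. So all coefficients of $V$ are nonnegative, its gap is the least gap of its factors, and by (2) its leading coefficient has $\chi=+1$. A factor $1+x_i^2$ with $|w_i|=W$ shows that the gap of $V$ is at most $2W$.

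If the gap of $Y$ is finite, it equals $3|\langle w,\alpha-\beta\rangle|>0$ for two exponent vectors of $D$ with $x^\alpha\ne0$ and $x^\beta\ne0$. The corresponding factor of $B$ has gap $2|\langle w,\alpha-\beta\rangle|$. In all cases, then, the gap of $V$ is strictly smaller than the gap of $Y$.

The top two terms of $3VY^2$ are therefore the top two terms of $3V$, multiplied by the square of the top term of $Y$. Since $\chi(3)=-1$, this proves Step 1.

*Step 2. If $\Pi\ne0$ on the ray, then $VY^2\ne0$, and its level exceeds that of $\Pi$ by at least $5W$.*

All of $x_1,\dots,x_n$ are nonzero, so $V\ne0$, and $Y(1)\ne0$ by Lemma A.4. The level of $N$ is $2K\sum_i\max(w_i,0)$. The level of $H$ is at least $-W\deg H$, and the level of $\Pi$ is $K\sum_iw_i$. The difference in question is thus at least

$$K\sum_i|w_i|-W\deg H\ge5W.$$

*Step 3. The ray does not fail.*

The factors $1+x_n$ and $x_n(1+x_n)$ raise the level of $\Pi$ by at most $2W$. By Steps 1 and 2, either $f$ vanishes on the ray or its top two terms are those of $3VY^2$. In the latter case $\chi(g)\ne\operatorname{sgn}h$, so the ray does not fail under RNE.

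For $f^*$, the fraction equals $1$ if $\Pi=0$, and it tends to $1$ otherwise, by Step 2. So $f^*$ is zero or has leading coefficient $x_0\in F_p$, which is not a midpoint.

Theorem 4.2 now shows that both operations are innocuous as claimed. ∎

### A.5 Thresholds

We use the following fact. A nonzero number $\tau$ with at most $b$ significant bits is an integer multiple of a power of two that exceeds $2^{-b}|\tau|$.

*Proof of Theorem 6.1(1).* Let $z=\sqrt{x^2+y^2}$.

*Upper bound.* By symmetry and scaling, assume that $1\le x<2$ and $0\le y\le x$. A failure means that $m=r'_q(z)$ is a midpoint different from $z$. Necessarily $1<m<4$.

Suppose that $m<2$. Then $m$ and $x$ are distinct multiples of $2^{-p}$, so $|m^2-x^2|\ge2^{1-p}$. If $y^2\le2^{-p}$, it follows that $|z^2-m^2|\ge2^{-p}$. Otherwise $y^2$, which has at most $2p$ bits, is a multiple of $2^{1-3p}$, and so are $x^2$ and $m^2$. In both cases $|z^2-m^2|\ge2^{1-3p}$. As $z+m<4$, we get

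$$2^{-3p-1}<|z-m|\le2^{-q},$$

so $q\le3p$.

Suppose that $m>2$. Then $m\ge2+2^{1-p}$ and $x\le2-2^{1-p}$, so $m^2-x^2\ge2^{4-p}$. The same argument, split at $y^2=2^{3-p}$, gives $|z^2-m^2|\ge2^{4-3p}$. As $z+m<8$, we get $2^{1-3p}<|z-m|\le2^{1-q}$, so $q<3p$.

*Lower bound.* Let $k=\lfloor(p-1)/2\rfloor\ge4$, and take

$$(x,y)=\begin{cases}\left(81\cdot2^{p-7}+2,\ \ 9\cdot2^{k-3}+2^{-k}\right)&p\text{ odd},\\[2pt]\left(225\cdot2^{p-8}-4,\ \ 15\cdot2^{k-3}-2^{-k}\right)&p\text{ even}.\end{cases}$$

Both operands lie in $F_p$, and $x$ is an even integer in $[2^{p-1},2^p)$. Expanding gives $y^2=x+\tfrac14+4^{-k}$. Hence $z^2=m^2+4^{-k}$, where $m=x+\tfrac12$ is a midpoint with $\chi(m)=+1$. Therefore

$$0<z-m<\frac{4^{-k}}{2m}<2^{2-2p}.$$

Half the spacing of $F_q$ at $m$ is $2^{p-1-q}$. So double rounding fails at $q=3p-3$. ∎

*Proof of Theorem 6.1(2).* Let $z=x/(y_1+\dots+y_n)$.

*Lower bound.* Put $u=2^{-p}$, $x=1$, and $y_i=(1-u)u^{2(i-1)}$. Then $z=(1+u)/(1-u^{2n})$. The midpoint $m=1+u$ has $\chi(m)=+1$, and $0<z-m<2u^{2n}$. Half the spacing of $F_q$ at $m$ is $2^{-q}$. So double rounding fails whenever $p+2\le q\le2np-1$.

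*Upper bound.* Let $x\ne0$ and let $m$ be a midpoint. Consider

$$R=x-my_1-\dots-my_n.$$

Each of its terms has at most $2p+1$ bits. By (1), every partial sum that includes $x$ is nonzero. Sort the nonzero terms by decreasing magnitude as $\tau_0,\tau_1,\dots$, with $x=\tau_j$.

Put $\rho=2^{-2p-2}/n$. Let $k\ge j$ be the first index such that $\tau_k$ is the last term or $|\tau_{k+1}|\le\rho|\tau_k|$. The sum $\tau_0+\dots+\tau_k$ is a nonzero multiple of a power of two exceeding $2^{-2p-1}|\tau_k|=2n\rho|\tau_k|$. The remaining terms total at most $n\rho|\tau_k|$. Hence

$$|R|>n\rho|\tau_k|\ge n\rho^{k-j+1}|x|.$$

If $k-j\le n-1$, this gives $|R|>\rho^n|x|$. Otherwise $j=0$ and $k=n$, and there are two possibilities:

- If $|\tau_1|\le|x|/(2n)$, then $|R|\ge|x|/2$.
- If $|\tau_1|>|x|/(2n)$, then $|\tau_n|\ge\rho^{n-1}|x|/(2n)$, so $|R|>\rho^n|x|/2$.

In all cases $|R|>\rho^n|x|/2$, which means that $|z-m|>\rho^n|z|/2$.

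By Lemma 3.1(1), a failure requires $|z-m|\le2^{1-q}|m|\le2^{2-q}|z|$ for some midpoint $m$. It therefore requires $q<n(2p+2+\log_2n)+3$, which gives the stated bound. ∎
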